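\documentclass[aps,pre,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{hyperref}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rate}{\mathcal{I}}
\newcommand{\stat}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\pf}{\smallskip\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{How abundant are transient trajectories in the May-Wigner model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the stable trajectories of the May-Wigner model that exceed their initial norm at some time. The $N\times N$ interaction matrix is real ($\beta=1$) or complex ($\beta=2$) Gaussian with variance $\sigma^2/N$, the damping $\mu>\sigma$ is fixed and the initial condition is independent of the matrix. We find the exact exponential rate in $N$ of the abundance averaged over the matrix, for every fixed level of amplification. The abundance is exponentially larger than the known count based on reactivity. Above the reactivity threshold $\mu_T=\sqrt2\sigma$ the ratio is $2^{\beta N+o(N)}$. Almost all transient trajectories stay below their initial norm throughout any fixed time window. Their matrices have exactly two nearly marginal eigenvalues for $\mu<\mu_T$ and exactly one for $\mu>\mu_T$.
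\end{abstract}

\maketitle

A stable linear system can amplify a perturbation before damping it. Whether this happens depends on the whole future of the trajectory, so in practice one inspects only the initial slope of the norm, called the reactivity \cite{NC}. For the random model of May \cite{May}, the threshold at which reactive initial conditions appear was studied in \cite{TA}. Grela \cite{Grela} asked how abundant transient trajectories are, and computed exactly the probability that a typical trajectory is reactive. He noted that this count omits the trajectories which contract first and overshoot later, and judged the omission small on numerical grounds.

Much is known about the trajectory at a fixed time. The mean squared norm was found in \cite{MC} and extended to general ensembles and networks in \cite{EKR,TNV}, and its variance was computed in \cite{Tar}. Amplified directions and random disturbances were studied in \cite{BO,FT}. On the spectral side, one knows the large deviations of extreme eigenvalues \cite{XZ,BLO,Han} and the condition number of an outlying eigenvalue \cite{Fyo,DFT}. To our knowledge, the probability of the event that defines a transient trajectory has not been found. It combines a maximum over all times with a constraint on all eigenvalues.

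In this paper we compute this probability to exponential accuracy in the Gaussian model. The omitted trajectories turn out to be almost all of the transient ones. We also find which matrices produce them. The main tool is a deterministic inequality satisfied by every linear system with a transient trajectory.

\subsection{Transient trajectories of a random system}

As in \cite{Grela}, we consider
\begin{align}
y(t)=e^{tM}y_0,\qquad M=-\mu+X,
\end{align}
where the real ($\beta=1$) or complex ($\beta=2$) matrix $X$ of size $N\times N$ has density proportional to $\exp(-\frac{\beta N}{2\sigma^2}\Tr X^\dagger X)$. We set $\sigma=1$; the general case follows by replacing $\mu$ with $\mu/\sigma$. The stability and reactivity thresholds are then $\mu_S=1$ and $\mu_T=\sqrt2$. Throughout, $\mu>1$ is fixed. The unit vector $y_0$ is independent of $X$, and real if $\beta=1$. By rotational invariance its law plays no role.

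We call $M$ stable if all its eigenvalues have negative real parts. The amplification and the reactivity are
\begin{align}
A=\sup_{t\ge0}|y(t)|^2,\qquad R=2\re\langle y_0,My_0\rangle .
\end{align}
For $a\ge1$ we define the event
\begin{align}
\mathcal T_a=\{M\text{ is stable and }A>a\}.
\end{align}
The true abundance of transient trajectories is $\overline{N_{\rm tr}}=\Prob(\mathcal T_1)$. The quantity computed in \cite{Grela} is
\begin{align}
\label{nav}
\overline{N_{\rm av}}=\Prob(R>0)=\tfrac12\operatorname{erfc}\big(\mu\sqrt{\beta N/2}\big)=e^{-\beta N\mu^2/2+o(N)} .
\end{align}

The \textit{rate} of an $N$-dependent event $\mathcal E$ is $\rate[\mathcal E]=\liminf_{N}\big(-\frac{2}{\beta N}\ln\Prob(\mathcal E)\big)$. The rate of a finite union is the smallest of the rates. For the operator norm, the standard Gaussian bounds give $\Prob(\|X\|\le3)\to1$, and $\rate[\|X\|>L]\to\infty$ as $L\to\infty$.

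\subsubsection{The cost of a trajectory}

Over a bounded time, a trajectory effectively explores only finitely many directions. We describe them by the Hessenberg form of $X$, whose law is well known \cite{KV,CGT}. Reading large deviations from such a form follows the approach of \cite{GNR} to Hermitian matrices.

Let
\begin{align}
\phi(x)=x-1-\ln x .
\end{align}
For vectors $w_1,\dots,w_m$ with Gram matrix $\Gamma$ we put
\begin{align}
\Psi(w_1,\dots,w_m)=\Tr\phi(\Gamma)=\Tr\Gamma-m-\ln\det\Gamma\in[0,\infty].
\end{align}
Mixing the vectors by a unitary matrix leaves $\Psi$ unchanged. Deleting some of them cannot increase it, by Fischer's determinant inequality and $\phi\ge0$.

Take orthonormal vectors $q_1,\dots,q_k$ independent of $X$. For $j\ge1$, let $q_{j+k}$ be the normalized component of $Xq_j$ orthogonal to $q_1,\dots,q_{j+k-1}$, and let $H_{ij}=\langle q_i,Xq_j\rangle$. Each $q_j$ is determined by the previous steps and is orthogonal to the vectors on which $X$ has already acted. Hence $Xq_j$ is a fresh Gaussian vector. The entries of $H$ are therefore independent. They vanish for $i>j+k$ and are distributed as those of $X$ for $i<j+k$. For $b_j=H_{j+k,j}$, the variable $\beta Nb_j^2$ is $\chi^2$ with $\beta(N-j-k+1)$ degrees of freedom.

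It follows that, for fixed $k$ and $n$, the first $n$ columns satisfy a large deviation principle with speed $\beta N/2$ and rate function
\begin{align}
\label{Jn}
J_n=\sum_{j\le n}\Big(\sum_{i<j+k}|H_{ij}|^2+\phi(b_j^2)\Big)=\Psi(q_1,\dots,q_k,Xq_1,\dots,Xq_n).
\end{align}
The second form holds because the Gram determinant equals $\prod_jb_j^2$. In particular, $\rate[J_n\ge x]\ge x$.

Except in Lemma 5, we take $k=1$ and $q_1=y_0$. Then $H$ is the Hessenberg form of $X$, and $y_0$ becomes the first basis vector $e_1$.

For a bounded operator $H$ on $\ell^2$ and a unit vector $y_0$ we define the \textit{cost}
\begin{align}
J(H)=\sup\Psi(y_0,Hx_1,\dots,Hx_m),
\end{align}
with the supremum over finite orthonormal families. Since $\Psi$ is monotone and lower semicontinuous, it is enough to use the initial segments of one orthonormal basis. For a Hessenberg operator and $y_0=e_1$ this gives $J=\sup_nJ_n$. For such operators we also write $M=H-\mu$ and $y(t)=e^{tM}y_0$.

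We say that $H$ is a \textit{limit} of an event $\mathcal E$ if there are realizations $X_m$ in $\mathcal E$, with sizes tending to infinity and bounded norms, whose Hessenberg forms converge to $H$ entrywise. Each column has a fixed finite support, so the convergence is strong. The trajectories $y_m(t)$ and their derivatives then converge uniformly on bounded time intervals.

\stat{Lemma 1} \textit{If $\rate[\mathcal E]\le x<\infty$, then $\mathcal E$ has a limit with $J(H)\le x$.}

\pf Choose $L$ with $\rate[\|X\|>L]>x$. For each $m$, the event $\{\|X\|>L\}\cup\{J_m\ge x+1/m\}$ has rate larger than $x$. Hence $\mathcal E$ contains a realization $X_m$ of size larger than $m$ outside this event. A subsequence converges entrywise. Since $J_n\le J_m$ for $n\le m$, the limit has $J_n\le x$ for every $n$. \epf

\subsection{True abundance in the May-Wigner model}

The first result gives the tail of the amplification.

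\stat{Theorem 1} \textit{Let $\beta\in\{1,2\}$, $\mu>1$ and $a\ge1$ be fixed. Then $\Prob(\mathcal T_a)=\exp\big(-\frac{\beta N}{2}I(\mu,a)+o(N)\big)$, where}
\begin{align}
\label{I}
I(\mu,a)=\min_{1-1/a<u\le1}F_a(u),\qquad F_a(u)=\phi(\mu^2)+\phi(\mu^2u)-\ln(1-a+au).
\end{align}
\textit{In particular $I(\mu,a)=2\phi(\mu^2)$ whenever $a\ge\mu^2-1$, and the rate of $\overline{N_{\rm tr}}$ is}
\begin{align}
\label{I1}
I(\mu,1)=\begin{cases}2(\mu^2-1-\ln\mu^2),&1<\mu\le\sqrt2,\\ \mu^2-\ln4,&\mu\ge\sqrt2.\end{cases}
\end{align}

The second result describes the trajectories and matrices behind this count.

\stat{Theorem 2} \textit{Let $\beta\in\{1,2\}$ and $\mu>1$. Fix any $t_0<\infty$ and any sufficiently small $\delta>0$. There is $c>0$ such that, for large $N$ and conditionally on $\mathcal T_1$, the following hold with probability at least $1-e^{-cN}$.}
\begin{enumerate}
\item \textit{$R<0$, and $|y(t)|<1$ for all $0<t\le t_0$.}
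\item \textit{The number of eigenvalues of $M$ with real part larger than $-\delta$ is exactly two if $\mu<\sqrt2$, and exactly one if $\mu>\sqrt2$. At $\mu=\sqrt2$ it is one or two.}
\item \textit{If $\mu>\sqrt2$, then $A\le1+\delta$.}
\end{enumerate}

We first collect the properties of Eq.~\eqref{I}. Write $w=1-a+au$. The function $F_a$ is strictly convex, diverges at the left endpoint and has derivative $F_a'(u)=\mu^2-1/u-a/w$. Its minimum is at $u=1$ exactly when $a\ge\mu^2-1$. Otherwise $I(\mu,a)<2\phi(\mu^2)$. For $a=1$ the minimizer is $u=\min(1,2/\mu^2)$, which gives Eq.~\eqref{I1}. We also have
\begin{align}
\label{props}
I(\mu,1)\le F_1(\mu^{-2})=\mu^2-1,\qquad I(\mu,a)>I(\mu,1)\quad\text{if }a>1\text{ and }\mu>\sqrt2 .
\end{align}
The second inequality holds because $F_a(u)$ strictly increases with $a$ for $u<1$, while $F_a(1)>I(\mu,1)$.

At the minimizer we define $\theta=1-1/(\mu^2u)$ and $\kappa=1/(\mu^2w)$, so that $F_a'(u)=\mu^2(\theta-a\kappa)$. If $u<1$, then $\theta=a\kappa$. If $u=1$, then $\theta=1-\mu^{-2}$ and $\kappa=\mu^{-2}$. In both cases
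\begin{align}
\label{dual}
0<\theta,\kappa<1,\qquad\theta\le a\kappa,\qquad I(\mu,a)=\theta\mu^2+(1-\kappa)\mu^2+\ln[\kappa(1-\theta)].
\end{align}
Indeed, the two sides of the last identity differ by $(1-u)F_a'(u)=0$. The inequality $\theta\le a\kappa$ is strict when $a>\mu^2-1$.

\subsubsection{Transients at finite times}

For a unit vector $v$ and arbitrary $0<\theta,\kappa<1$ we introduce a weighted norm of $H$:
\begin{align}
\label{W}
P=1-\theta vv^\dagger,\qquad Q=1-\kappa y_0y_0^\dagger,\qquad W=\|Q^{-1/2}HP^{1/2}\| .
\end{align}
The next two lemmas say that a large $W$ is costly, and that a transient trajectory forces $W$ to be large.

\stat{Lemma 2} \textit{For every bounded operator $H$,}
\begin{align}
\label{costW}
J(H)\ge\theta|Hv|^2+(1-\kappa)W^2+\ln[\kappa(1-\theta)] .
\end{align}

\pf Let $e$ be a unit vector, and let $v,x$ be an orthonormal basis of a plane containing $e$. Put $h=HP^{1/2}e$. Since $P^{1/2}v=\sqrt{1-\theta}\,v$ and $P^{1/2}x=x$,
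\begin{align*}
\Psi(y_0,Hv,Hx)-\theta|Hv|^2-\ln(1-\theta)=\Psi(y_0,HP^{1/2}v,HP^{1/2}x)\ge\Psi(y_0,h).
\end{align*}
Set $D=|h|^2-|\langle y_0,h\rangle|^2$. From $\ln(\kappa D)\le\kappa D-1$ we obtain
\begin{align*}
\Psi(y_0,h)=|h|^2-1-\ln D\ge|h|^2-\kappa D+\ln\kappa=(1-\kappa)|Q^{-1/2}h|^2+\ln\kappa .
\end{align*}
The supremum over $e$ gives the claim. \epf

We call a trajectory \textit{subexponential} if $e^{-\eta s}|y(s)|\to0$ as $s\to\infty$ for every $\eta>0$.

\stat{Lemma 3} \textit{Let $H$ be bounded and let $y(s)=e^{s(H-\mu)}y_0$ be subexponential. Suppose that $|y(t)|\ge1$ for some $t>0$, and put $v=y(t)/|y(t)|$. If $\theta\le\kappa|y(t)|^2$, then $W\ge\mu$.}

\pf By rescaling $H$ and time we may take $\mu=1$. The norm $W$ is nondecreasing in $\kappa$, so we may lower $\kappa$ until $\theta=\kappa|y(t)|^2$. Then $\theta\ge\kappa$.

Suppose that $W<1$. By Eq.~\eqref{W},
\begin{align}
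\label{contr}
HPH^\dagger\le W^2Q\le Q-\varepsilon,\qquad H^\dagger Q^{-1}H\le W^2P^{-1},
\end{align}
with $\varepsilon=(1-W^2)(1-\kappa)>0$. The Gramian of the trajectory is a non-zero positive trace class operator and solves a Lyapunov equation:
\begin{align}
\label{lyap}
\Sigma=\kappa\int_0^ty(s)y(s)^\dagger ds,\qquad M\Sigma+\Sigma M^\dagger=Q-P .
\end{align}

We first show that $B=P-\Sigma$ is positive definite. Since $H=1+M$,
\begin{align*}
MP+PM^\dagger=HPH^\dagger-P-MPM^\dagger\le Q-P-\varepsilon .
\end{align*}
Subtracting Eq.~\eqref{lyap} gives $MB+BM^\dagger\le-\varepsilon$. For small $\eta>0$ the same holds with $M-\eta$ and $\varepsilon/2$ in place of $M$ and $\varepsilon$. Given a vector $x$, put $x(s)=e^{s(M-\eta)^\dagger}x$. Integrating the derivative of $\langle x(s),Bx(s)\rangle$ over $[0,S]$ gives
\begin{align*}
\langle x,Bx\rangle-\frac\varepsilon2\int_0^S|x(s)|^2ds&\ge\langle x(S),Bx(S)\rangle\\
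&\ge-\kappa e^{-2\eta S}\Big(|\langle x,y(S+t)\rangle|^2+\int_0^t|\langle x,y(S+s)\rangle|^2ds\Big).
\end{align*}
The last expression tends to zero as $S\to\infty$. Since $|x(s)|\ge e^{-s\|M-\eta\|}|x|$, we conclude that $B\ge c$ for some $c>0$.

We now compare two determinants. Eq.~\eqref{lyap} gives $H\Sigma H^\dagger=\Sigma+Q-P+M\Sigma M^\dagger$. On the other hand, $\Sigma\le P$ and Eq.~\eqref{contr} give $H\Sigma H^\dagger\le Q-\varepsilon$. Therefore
\begin{align}
\label{sandwich}
\varepsilon\le Q-H\Sigma H^\dagger\le P-\Sigma .
\end{align}
Both operators differ from the identity by a trace class operator. The Fredholm determinant is monotone on positive operators of this form. Let $K=\Sigma^{1/2}P^{-1}\Sigma^{1/2}$. It is non-zero, and $\|K\|<1$ because $B\ge c$. By Eqs~\eqref{sandwich} and \eqref{contr},
\begin{align*}
(1-\theta)\det(1-K)=\det(P-\Sigma)&\ge\det(Q-H\Sigma H^\dagger)\\
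&=(1-\kappa)\det\big(1-\Sigma^{1/2}H^\dagger Q^{-1}H\Sigma^{1/2}\big)\\
&\ge(1-\kappa)\det(1-W^2K)>(1-\kappa)\det(1-K).
\end{align*}
Thus $\theta<\kappa$, a contradiction. \epf

Together the two lemmas produce the rate \eqref{I}.

\stat{Lemma 4} \textit{Let $H$ be a bounded Hessenberg operator with a subexponential trajectory. Suppose that $|y(t)|^2\ge a\ge1$ and $\frac{d}{dt}|y(t)|^2\ge0$ at some $t\ge0$. Then $J(H)>I(\mu,a)$.}

\pf If $t=0$, then $a=1$ and $J\ge|H_{11}|^2\ge\mu^2$, which exceeds $I(\mu,1)$ by Eq.~\eqref{props}.

If $t>0$, take $v=y(t)/|y(t)|$ and the parameters of Eq.~\eqref{dual}. Lemma 3 gives $W\ge\mu$. Since $\re\langle v,Mv\rangle\ge0$, we have $|Hv|^2\ge\mu^2+|Mv|^2$. Eq.~\eqref{costW} now reads $J\ge I(\mu,a)+\theta|Mv|^2$. If $Mv=0$, then also $My_0=0$, so that $b_1=0$ and $J=\infty$. \epf

\subsubsection{Late transients}

The peak of a trajectory may occur at a time that diverges with $N$, and then the limit $H$ need not see it. We show that the limit does retain the height of the peak if the flow contracts areas. We first bound the probability that it fails to do so.

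Recall that the norm of the exterior power $\wedge^kU$ is the product of the $k$ largest singular values of $U$. We probe it with independent random vectors, in the spirit of the spherical integral method \cite{GH}.

\stat{Lemma 5} \textit{Let $k\ge1$, $\nu>1$ and $x<k\phi(\nu^2)$. For all sufficiently large $\tau$,}
\begin{align}
\rate\big[\,\|\wedge^ke^{\tau(X-\nu)}\|>1/2\,\big]>x .
\end{align}

\pf Choose $0<\eta<\min(1/5,\nu-1)$ with $k\phi((\nu-\eta)^2)-25k\eta^2>x$. Choose $\tau$ with $\tau^{-1}\ln(2/\eta)\le\eta/2$, and $L$ with $\rate[\|X\|>L]>x$. It is enough to treat the part $\mathcal E$ of the event on which $\|X\|\le L$.

Let the columns of $V$ be the top $k$ right singular vectors of $e^{\tau X}$. Let $G$ be an independent $N\times k$ matrix with entries distributed as those of $X$. We take for $q_1,\dots,q_k$ the columns of $Y=G(G^\dagger G)^{-1/2}$. Given $X$, the independent conditions
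\begin{align*}
\|V^\dagger G-4\eta\|\le\eta,\qquad\|(1-VV^\dagger)G\|\le2
\end{align*}
hold together with probability at least $\exp(-\frac{\beta N}2\,25k\eta^2+o(N))$, uniformly in $X$. They imply $\|G\|\le3$ and hence $|\det V^\dagger Y|\ge\eta^k$.

When they hold on $\mathcal E$, the columns of $e^{\tau X}Y$ span a volume of at least
\begin{align*}
\|\wedge^ke^{\tau X}\|\,|\det V^\dagger Y|\ge(\eta/2)^ke^{k\nu\tau}.
\end{align*}
The logarithmic derivative of this volume at time $s$ is $\re\Tr X\pi_s$, where $\pi_s$ projects onto the range of $e^{sX}Y$. Hence $\re\Tr X\pi_s\ge k(\nu-\eta/2)$ for some $s\le\tau$.

The singular values of $e^{sX}Y$ are at least $e^{-L\tau}$. We can therefore replace $e^{sX}$ by its Taylor polynomial of a degree $d$ independent of $N$, changing the trace by at most $k\eta/2$. This gives orthonormal vectors $x_1,\dots,x_k$ in the span of $q_1,\dots,q_n$, with $n=k(d+1)$, such that $\sum_i\re\langle x_i,Xx_i\rangle\ge k(\nu-\eta)$. Then $\sum_i|Xx_i|^2\ge k(\nu-\eta)^2$, and convexity of $\phi$ gives
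\begin{align*}
J_n\ge\Psi(Xx_1,\dots,Xx_k)\ge k\phi((\nu-\eta)^2).
\end{align*}
Consequently $\rate[\mathcal E]+25k\eta^2\ge k\phi((\nu-\eta)^2)$. \epf

\stat{Lemma 6} \textit{Let $H$ be a limit of $\mathcal T_a$ along matrices $M_m=X_m-\mu$ satisfying}
\begin{align}
\label{area}
\|\wedge^2e^{sM_m}\|\le Ce^{-\gamma s},\qquad s\ge0,
\end{align}
\textit{with $C,\gamma>0$ independent of $m$. Then $J(H)\ge I(\mu,a)$. The inequality is strict if $a>\mu^2-1$.}

\pf Let $|y_m|^2$ reach its maximum $A_m>a$ at the time $t_m>0$. Suppose that a subsequence of $t_m$ converges to a finite $t$. Then $|y(s)|\le|y(t)|$ for all $s$, $|y(t)|^2\ge a$, and the derivative vanishes at $t$. In this case Lemma 4 applies. We may therefore assume that $t_m\to\infty$.

Let $\pi_m(s)$ be the orthogonal projection onto $y_m(s)$. Since $y_m\wedge\dot y_m=(\wedge^2e^{sM_m})(y_0\wedge M_my_0)$,
\begin{align}
\label{pidot}
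\|\dot\pi_m(s)\|=\frac{|y_m\wedge\dot y_m|}{|y_m|^2}\le\frac{C_1e^{-\gamma s}}{|y_m(s)|^2}.
\end{align}
Moreover, $\frac d{ds}\ln|y_m|^2=2\re\Tr M_m\pi_m(s)$ vanishes at $t_m$. Integrating backwards from $t_m$, we find that
\begin{align}
\label{plateau}
\|\pi_m(s)-\pi_m(t_m)\|+|\re\Tr M_m\pi_m(s)|+\Big|\ln\frac{|y_m(s)|^2}{A_m}\Big|\le C_2e^{-\gamma s}
\end{align}
as long as $|y_m|^2\ge1/2$ on $[s,t_m]$. Choose $s_0$ with $C_2e^{-\gamma s_0}<\ln2$. Since $A_m>1$, continuity shows that Eq.~\eqref{plateau} holds on the whole of $[s_0,t_m]$.

In particular $A_m$ is bounded, and along a subsequence $A_m\to A\ge a$. Letting $m\to\infty$ and then $s\to\infty$, we see that $|y(s)|^2\to A$ and that the projection onto $y(s)$ converges in norm to some $vv^\dagger$. Eqs~\eqref{pidot} and \eqref{plateau} give $v\wedge Mv=0$ and $\re\langle v,Mv\rangle=0$. Thus $Mv=i\omega v$ with $\omega$ real.

To find the matching left eigenvector, put $p(s)=e^{s(M-i\omega)^\dagger}v$. We have $\langle v,p\rangle=1$ and $\langle v,\dot p\rangle=0$, so $|\dot p|\le|p\wedge\dot p|$. This decays exponentially, because Eq.~\eqref{area} passes to the strong limit. Hence $p(s)$ converges to a vector $\ell$ with
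\begin{align*}
H^\dagger\ell=(\mu-i\omega)\ell,\qquad\langle v,\ell\rangle=1,\qquad|\langle\ell,y_0\rangle|^2=\lim_{s\to\infty}|\langle v,y(s)\rangle|^2=A .
\end{align*}
With the parameters of Eq.~\eqref{dual},
\begin{align*}
W^2\ge\frac{\langle\ell,HPH^\dagger\ell\rangle}{\langle\ell,Q\ell\rangle}=(\mu^2+\omega^2)\frac{|\ell|^2-\theta}{|\ell|^2-\kappa A}\ge\mu^2 .
\end{align*}
The last inequality is strict when $\theta<a\kappa$. Since $|Hv|\ge\mu$, Lemma 2 finishes the proof. \epf

We can now prove the upper bound on the probability in Theorem 1. Suppose that $x=\rate[\mathcal T_a]<I(\mu,a)$. Then $x<2\phi(\mu^2)$. By Lemma 5, for large $\tau$ the event $\mathcal T_a\cap\{\|\wedge^2e^{\tau M}\|\le1/2\}$ still has rate $x$. By Lemma 1 it has a limit with $J\le x$. The approximating matrices have bounded norms, so they satisfy Eq.~\eqref{area} by the semigroup property. This contradicts Lemma 6.

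\subsubsection{An optimal system}

For the lower bound we construct a system of nearly minimal cost and plant it in the random matrix. Fix $a'>a$ and $1-1/a'<u<1$, and put $w=1-a'+a'u$. In an orthonormal basis $f_1,f_2,\dots$ let
\begin{align}
y_0=\sqrt{a'}(1-u)f_1+\xi f_2+\sqrt{uw}\,f_3,\qquad\xi=\sqrt{(1-u)(a'u+w)},\qquad g=\sqrt{a'}f_1-y_0 .
\end{align}
One checks that $|y_0|=1$ and $|g|^2=a'u+w$. We define the real operator
\begin{align}
\label{opt}
Hf_1=\mu f_1,\qquad Hf_2=\mu f_2+\frac{\mu\xi}{|g|^2}\,g,\qquad Hf_j=f_{j+1}\quad(j\ge3).
\end{align}
The vectors $Hf_j$ with $j\ge3$ are orthonormal and orthogonal to $y_0,Hf_1,Hf_2$, so they add nothing to the cost. We have $|Hf_2|^2=\mu^2u$, and the Gram determinant of $y_0,Hf_1,Hf_2$ is $\mu^4uw$. Hence $J(H)=F_{a'}(u)$.

The first two coordinates of the trajectory obey a closed triangular system:
\begin{align}
\label{two}
\dot y_1=\frac{\mu\xi\sqrt{a'}\,u}{|g|^2}\,y_2,\qquad\dot y_2=-\mu(1-u)y_2 .
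\end{align}
It gives $y_1(\infty)=\sqrt{a'}(1-u)+\sqrt{a'}u=\sqrt{a'}$. Thus $|y(t)|^2>a$ at some finite time $t$.

We now replace $Hf_1$ by $(\mu-\varepsilon)f_1$. For small $\varepsilon>0$ this keeps $|y(t)|^2>a$ and changes the cost arbitrarily little. The spectrum consists of $\mu-\varepsilon$, $\mu u$ and the closed unit disc, so $\|e^{s(H-\mu)}\|$ decays exponentially.

Next we restrict $H$ to the invariant subspace generated by $y_0$ and bring it to Hessenberg form. This keeps the trajectory and the decay, and does not increase the cost. The subspace is infinite dimensional because the cost is finite. Since $\phi(b^2)\ge(b-1)^2$, the operator $H$ differs from the shift $e_j\mapsto e_{j+1}$ by a Hilbert-Schmidt operator. For large $n$, replacing its columns beyond the $n$-th by those of the shift is therefore a small change in norm, and keeps the spectrum in $\re z<\mu$. The resulting operator is block triangular. So the upper left $n\times n$ block of $H-\mu$ is stable for large $n$.

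Condition the first $n$ Hessenberg columns $\tilde H$ of $X$ to lie within a small distance $\eta<1$ of those of $H$, in operator norm. By Eq.~\eqref{Jn}, this has probability at least $\exp(-\frac{\beta N}2J(H)+o(N))$. Complete $q_1,\dots,q_{n+1}$ to an orthonormal basis without revealing more of $X$. In this basis
\begin{align}
X=\tilde H\Pi+G(1-\Pi),\qquad y_0=e_1,
\end{align}
where $\Pi$ projects onto the first $n$ coordinates and $G$ is an independent copy of the unconditioned matrix. We check that $\mathcal T_a$ holds with conditional probability tending to one, uniformly in $\tilde H$.

With probability tending to one, $\|X\|\le\|H\|+4$, a bound independent of $n$. The vectors $X^je_1$ with $j\le n$ depend only on $\tilde H$. The Taylor series then gives $|e^{t(X-\mu)}e_1|^2>a$, provided $n$ is large and $\eta$ is then chosen small.

For stability we use the determinant reduction familiar from the theory of outliers \cite{Tao}. The Hessenberg columns of $G$ converge in probability to those of the shift. So for fixed $j$ and $l\ge1$, the vector $G^le_j$ is asymptotically a unit vector orthogonal to $e_j$. By rotational invariance, $(G^l)_{ij}\to0$ in probability for every fixed $i$. Lemma 5 with $k=1$ gives $\|e^{s(G-\mu)}\|\le Ce^{-\gamma s}$ with probability tending to one. We insert both facts into $(z-G)^{-1}=\int_0^\infty e^{s(G-z)}ds$. Each fixed entry of the resolvent then converges in probability to $\delta_{ij}/z$, uniformly on bounded subsets of $\re z\ge\mu$. Hence
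\begin{align}
\frac{\det(z-X)}{\det(z-G)}=\det\nolimits_{n\times n}\big[\Pi(z-G)^{-1}(z-\tilde H)\Pi\big]=\det\nolimits_{n\times n}\big(1-\Pi\tilde H\Pi/z\big)+o(1).
\end{align}
For small $\eta$ the last determinant is bounded away from zero on $\re z\ge\mu$. As $\|X\|$ is bounded, $M$ is stable with probability tending to one.

We let $\varepsilon\to0$ and $a'\to a$, and take the infimum over $u<1$. This gives $\Prob(\mathcal T_a)\ge\exp(-\frac{\beta N}2I(\mu,a)+o(N))$ and completes the proof of Theorem 1.

\subsubsection{Slow modes behind transient behaviour}

We turn to Theorem 2 and write $I=I(\mu,1)$. By Theorem 1, it is enough to show that each way of violating the statement within $\mathcal T_1$ has rate larger than $I$. For part 3 this is Eq.~\eqref{props}.

Suppose that $k$ eigenvalues of $M$ have real parts larger than $-\delta$. Then $\|\wedge^ke^{\tau(M+\delta)}\|\ge1$ for every $\tau$. By Lemma 5, this event has rate at least $k\phi((\mu-\delta)^2)$. For small $\delta$ this exceeds $I$ when $k=3$, and also when $k=2$ and $\mu>\sqrt2$. The upper counts in part 2 follow.

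Three events remain:
\begin{enumerate}
\item[(i)] $R\ge0$, or $|y(t)|\ge1$ for some $0<t\le t_0$;
\item[(ii)] no eigenvalue of $M$ has real part larger than $-\delta$;
\item[(iii)] $\mu<\sqrt2$ and exactly one eigenvalue does.
\end{enumerate}
Suppose that the intersection of one of them with $\mathcal T_1$ has rate at most $I$. Since $I<3\phi(\mu^2)$, Lemma 5 lets us add the condition $\|\wedge^3e^{\tau M}\|\le1/2$, for a large $\tau$, without changing the rate. Lemma 1 gives matrices $M_m$ in this event with a limit $H$ of cost $J(H)\le I$. We show that in fact $J(H)>I$.

We need to control the flow by its eigenvalues, uniformly in $m$. The third singular value of $U_m=e^{\tau M_m}$ is at most $\rho=2^{-1/3}$. Hence $U_m=V_m+B_mC_m$, where $\|V_m\|\le\rho$, $B_m$ has two columns, $C_m$ has two rows, and all norms are bounded. The $2\times2$ determinants
\begin{align*}
\Delta_m(z)=\det\big(1-C_m(z-V_m)^{-1}B_m\big)
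\end{align*}
are analytic and locally uniformly bounded on $\rho<|z|\le\infty$, and $\Delta_m(\infty)=1$. By Montel's theorem, a subsequence converges to a function that is not identically zero. For all $r>\rho$ outside a discrete set, the limit has no zeros on the circle $|z|=r$. The Woodbury formula then bounds $(z-U_m)^{-1}$ on this circle, uniformly for large $m$. Cauchy's formula gives
\begin{align}
\label{split}
U_m^j=U_m^jE_m+O(r^j),\qquad\|E_m\|=O(1),
\end{align}
uniformly in $j\ge0$ and large $m$. Here $E_m$ is the spectral projection onto the eigenvalues of $U_m$ outside the circle.

For $r>1$, stability gives $E_m=0$. Since $r$ can be arbitrarily close to $1$, the trajectory of $H$ is subexponential.

In case (i) there are times $t_m\le t_0$ with $|y_m(t_m)|=1$ and a non-negative derivative of the norm. We take $t_m=0$ if $R\ge0$, and the first return to the unit sphere otherwise. Lemma 4 applies at a limit point of these times.

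In the other two cases we choose $\max(\rho,e^{-\delta\tau})<r<1$. In case (ii) we have $E_m=0$, so $\|e^{sM_m}\|$ decays exponentially, uniformly in $m$. The peak times are then bounded, and Lemma 4 applies again. In case (iii), $E_m$ has rank at most one and its eigenvalue has modulus less than one. By Eq.~\eqref{split}, the two largest singular values of $U_m^j$ are $O(1)$ and $O(r^j)$. Thus Eq.~\eqref{area} holds, and Lemma 6 applies in its strict form because $1>\mu^2-1$.

In each case $J(H)>I$. This contradiction proves Theorem 2.

\subsection{Conclusions}

We have found the exponential rate of the true abundance of transient trajectories in the Gaussian May-Wigner model with $\mu>\mu_S$. Comparing Eqs~\eqref{nav}, \eqref{I1} and \eqref{props} gives
\begin{align}
\frac{\overline{N_{\rm tr}}}{\overline{N_{\rm av}}}\ge e^{\beta N/2+o(N)}\quad\text{for }\mu>\mu_S,\qquad\frac{\overline{N_{\rm tr}}}{\overline{N_{\rm av}}}=2^{\beta N+o(N)}\quad\text{for }\mu\ge\mu_T .
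\end{align}
Both abundances vanish, so the error of the reactivity test is small in absolute terms, in agreement with \cite{Grela}. Nevertheless, the test detects only an exponentially small fraction of the transient trajectories.

The threshold $\mu_T$ was defined through the most reactive initial condition. It reappears here for typical initial conditions and at long times. Above it, a transient comes with one nearly marginal mode and barely exceeds the initial norm. Below it there are two such modes, and every fixed amplification has the same rate. The probability of instability is $e^{-\beta N\phi(\mu^2)/2+o(N)}$ \cite{XZ}, so in this regime the abundance is its square, to exponential accuracy.

In \cite{Grela}, transients were made typical by freezing the eigenvalues and increasing the non-orthogonality. The unmodified ensemble produces them differently, with one or two eigenvalues pushed to the stability boundary. For $\mu<\mu_T$ the optimal cost is approached as $u\to1$. The system \eqref{two} is then a slow version of the triangular $2\times2$ example of \cite{Grela}, with a vanishingly small coupling.

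We have not determined the subexponential prefactors, the conditional law of $A$ below $\mu_T$, or the exact number of slow modes at $\mu_T$. Lemma 3 does not depend on the ensemble, so it may also be useful for correlated or structured interactions.

\end{document}
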